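\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{A short proof of state evolution for sparse Approximate Message Passing,\\
with application to Lotka-Volterra equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hachem's state evolution theorem for Approximate
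Message Passing (AMP) with Lipschitz activation functions, where the matrix is
symmetric, has independent and not necessarily Gaussian entries, and has a
possibly sparse variance profile. The proof uses one auxiliary sequence,
obtained by integrating each row of the matrix out of the vector that it
multiplies. This sequence is asymptotically Gaussian by the central limit
theorem, and a second moment inequality shows that it almost solves the AMP
recursion. No polynomial approximation, enumeration of trees, or earlier AMP
theorem is needed, and the non-degeneracy assumption can be dropped. We then
give a short derivation of Hachem's description of the equilibrium of a large
Lotka-Volterra system.
\end{abstract}

\section{Introduction}

In the Lotka-Volterra (LV) model, the abundances $u(t)\in\RR_+^n$ of $n$
interacting species evolve according to
\begin{equation}\label{lv}
\dot u=u\odot\bigl(r+(\Sigma-I)u\bigr),
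\end{equation}
where $\odot$ is the entrywise product, $r$ collects the growth rates, and
$\Sigma$ the interactions. When $\Sigma$ is large and random, one asks for the
empirical distribution of the abundances at equilibrium. The predictions of
Bunin \cite{Bun17} and Galla \cite{Gal18} were proved for the Gaussian
Orthogonal Ensemble in \cite{AHMN23}. Hachem \cite{Hac24} then treated
symmetric non-Gaussian matrices with a sparse variance profile.

Both proofs approach the equilibrium by an Approximate Message Passing (AMP)
algorithm, that is, a recursion
\[
x^{t+1}=Wh^t(x^t)-b^t\odot h^{t-1}(x^{t-1})
\]
driven by a random matrix $W$. The last term, called the Onsager term, is
chosen so that the coordinates of the iterates are asymptotically Gaussian.
Their covariances obey a deterministic recursion, the state evolution. The main
result of \cite{Hac24}, Theorem~2 there, establishes this when each row of $W$
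has $O(K_n)$ non-zero entries of variance $O(1/K_n)$, with $K_n\to\infty$ at any
speed. Our purpose is to prove that theorem by a short argument.

We first recall the available methods. The conditioning technique of
\cite{Bol14,BM11} relies on Gaussian invariance. The proof in \cite{Hac24}
follows Bayati, Lelarge and Montanari \cite{BLM15}. It approximates the
activations by polynomials, expands the iterates over labelled trees, and
compares their moments with those of a non-backtracking iteration and then of
an iteration with fresh Gaussian matrices. Related expansions are used in
\cite{WZF22,JP24,GHN25}. Bao, Han and Xu \cite{BHX23} obtain a leave-one-out
representation for Gaussian matrices with a variance profile, by estimating the
traces of recursively defined matrix products. The papers
\cite{CL21,Han24,DK26} transfer Gaussian results to other laws by bounding
higher derivatives of the iterates. These last four works are set in the dense
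regime, where some of them give finer conclusions or need fewer moments than we
do.

The work closest to ours is that of Chen and Tang \cite{CT21}, on dense
Gaussian matrices and bounded smooth activations. They define a cavity
iteration along self-avoiding paths, show that it is asymptotically Gaussian,
and prove that it is close to AMP. The last step is the delicate one: it uses
moment bounds on partial derivatives and follows Taylor errors along the paths.
Hachem \cite{Hac26} uses their iteration with a sparse Gaussian matrix, and
returns to polynomials and trees to connect it with AMP.

We keep the plan of \cite{CT21}, and our Lemma~\ref{infl} and
Proposition~\ref{gauss} are counterparts of their Proposition~2 and Theorem~1.
Two changes shorten the proof. First, we integrate a row out instead of
deleting it. This leaves a single sequence in place of a family indexed by sets
of deleted sites. Second, we never expand or differentiate the AMP iterates. We
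insert the auxiliary sequence into one step of the AMP recursion and bound the
residual by the inequality \eqref{div} below, which only requires the influence
of one matrix entry at a time. This is the standard $L^2$ bound for the
divergence on a product space; see Decreusefond and Halconruy \cite{DH19}. The
reading of the Onsager term as an integration by parts correction is familiar
from Stein's method for Gaussian spin glasses \cite{Cha10,GSS23}.

The AMP theorem is stated in Section~\ref{sec-amp} and the LV theorem in
Section~\ref{sec-lv}. They are proved in Sections~\ref{prf-amp}
and~\ref{prf-lv}. We do not revisit the partial result of \cite[Th.~4]{Hac24}
on non-Lipschitz activations.

\section{AMP with a sparse variance profile: setting and result}
\label{sec-amp}

All objects may depend on $n$, and we leave this out of the notation. We write
$|v|$ for the Euclidean norm, $|v|_n=|v|/\sqrt n$, and $\|\cdot\|$ for the
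spectral norm. Given functions $f_1,\dots,f_n$ on $\RR$ and $v\in\RR^n$, we put
$f(v)=(f_i(v_i))_{i\in[n]}$.

Let $S=(s_{ij})$ be a deterministic symmetric $n\times n$ matrix with
non-negative entries and zero diagonal. Let $X$ be a random symmetric matrix
with zero diagonal, and set $W_{ij}=\sqrt{s_{ij}}X_{ij}$.

\begin{assumption}\label{aX}
The variables $X_{ij}$, $i<j$, are independent and centered, with variance one.
For each $q<\infty$, $\sup_n\max_{i,j}\EE|X_{ij}|^q<\infty$.
\end{assumption}

\begin{assumption}\label{aS}
We have $\sup_n\max_i\sum_js_{ij}<\infty$, and
$\delta:=\max_{i,j}\sqrt{s_{ij}}\to0$ as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{ah}
The initial vector $x^0$ and the activation functions $h_i^t:\RR\to\RR$ are
deterministic. For each $t\ge0$, the numbers $|x_i^0|$ and $|h_i^t(0)|$ and the
Lipschitz constants of the $h_i^t$ are bounded uniformly in $i$ and $n$.
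\end{assumption}

We denote by $\partial h_i^t$ a version of the almost everywhere derivative,
also bounded uniformly in $i$ and $n$. Put $Z^0=x^0$. The state evolution
defines recursively the laws of the centered Gaussian sequences
$(Z_i^t)_{t\ge1}$ by
\begin{equation}\label{se}
\EE Z_i^{t+1}Z_i^{\tau+1}
=\sum_js_{ij}\,\EE\,h_j^t(Z_j^t)h_j^\tau(Z_j^\tau),\qquad t,\tau\ge0.
\end{equation}
Write $\vec Z_i^t=(Z_i^1,\dots,Z_i^t)$, and likewise for other sequences. By
induction on $t$, the covariance matrix $R_i^t$ of $\vec Z_i^t$ is bounded
uniformly in $i$ and $n$. The AMP iterates are $x^1=Wh^0(x^0)$ and, for
$t\ge1$,
\begin{equation}\label{amp}
x^{t+1}=Wh^t(x^t)-b^t\odot h^{t-1}(x^{t-1}),\qquad
b^t=S\,\EE\,\partial h^t(Z^t).
\end{equation}
We call deterministic functions $\varphi_i:\RR^t\to\RR$, $i\in[n]$, a
\emph{test family} if, for some $L$ independent of $i$ and $n$,
\[
|\varphi_i(0)|\le L,\qquad
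|\varphi_i(u)-\varphi_i(v)|\le L|u-v|(1+|u|+|v|).
\]

\begin{theorem}\label{main}
Under Assumptions~\ref{aX}--\ref{ah}, fix $T\ge1$, $C_W>0$, and a test family
$(\varphi_i)$ on $\RR^T$. For every $\varepsilon>0$,
\[
\PP\Bigl[\ \Bigl|\frac1n\sum_{i}
\bigl(\varphi_i(\vec x_i^T)-\EE\varphi_i(\vec Z_i^T)\bigr)\Bigr|\ge\varepsilon
\ \text{ and }\ \|W\|\le C_W\Bigr]\xrightarrow[n\to\infty]{}0.
\]
\end{theorem}

\begin{remark}
This contains \cite[Th.~2]{Hac24}. There, $s_{ij}\le C_S/K_n$ and each row of
$S$ has at most $C_{\rm card}K_n$ non-zero entries, which gives
Assumption~\ref{aS}. One takes $h_i^t=h(\cdot,\eta_i,t)$ and
$\varphi_i=\beta_i\varphi(\eta_i,\cdot)$. Our uniform bounds hold because the
$\eta_i$ lie in a compact set, $h$ is continuous in $\eta$ and uniformly
Lipschitz in its first argument, the $\beta_i$ are bounded, and $\varphi$ is
pseudo-Lipschitz of order two.

We do not need the non-degeneracy condition \cite[Assumption~7]{Hac24}. When it
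holds, every row of $S$ has at least $c_SK_n/C_S\ge\alpha_SK_n$ non-zero
entries, in the notation of that paper. The condition then provides, in the
support of each row, an index $j$ with $h_j^0(x_j^0)\ne0$ and, for each
$t\ge1$, an index $j$ with $h_j^t\not\equiv0$. By induction, all the $Z_i^t$
with $t\ge1$ have positive variance, so the choice of the version
$\partial h_i^t$ is immaterial.
\end{remark}

\section{Application to LV equilibria}
\label{sec-lv}

We use the following classical fact \cite[Lemma~3.2.2 and Th.~3.2.1]{Tak96}.
If $\Sigma$ is symmetric and $\|\Sigma\|<1$, the solutions of \eqref{lv} with
positive initial data are global and bounded, and \eqref{lv} has a globally
stable equilibrium $u_\star$. It is the unique solution of the linear
complementarity problem
\begin{equation}\label{lcp}
u_\star\in\RR_+^n,\qquad w_\star:=(I-\Sigma)u_\star-r\in\RR_+^n,\qquad
\ps{u_\star,w_\star}=0.
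\end{equation}
Equivalently, $u_\star$ minimizes $\frac12\ps{u,(I-\Sigma)u}-\ps{r,u}$ on
$\RR_+^n$, so it is continuous in $\Sigma$ on $\{\|\Sigma\|<1\}$. We set
$u_\star=0$ when $\|\Sigma\|\ge1$, and obtain a measurable function of
$\Sigma$.

\begin{hypothesis}\label{hV}
We have $\Sigma_{ij}=\sqrt{v_{ij}}X_{ij}$, where $X$ satisfies
Assumption~\ref{aX} and $V=(v_{ij})$ satisfies the conditions imposed on $S$.
Moreover, $\limsup_n\max_i\sum_jv_{ij}<1/4$.
\end{hypothesis}

\begin{hypothesis}\label{hN}
Almost surely, $\limsup_n\|\Sigma\|<1$.
\end{hypothesis}

\begin{hypothesis}\label{hr}
The vector $r$ is deterministic, and $0<r_i\le r_{\max}$ for a constant
$r_{\max}$.
\end{hypothesis}

These conditions are implied by those of \cite[Th.~5]{Hac24}, which the next
statement recovers. Let $\mu^u$ be the empirical measure of the coordinates of
$u$, let $d_2$ be the quadratic Wasserstein distance, and let
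$\xi\sim\cN(0,1)$.

\begin{theorem}\label{thlv}
Under Hypotheses~\ref{hV}--\ref{hr}, for $n$ large, the system
\begin{equation}\label{sys}
\begin{aligned}
p_i&=\sum_jv_{ij}(1+\zeta_j)^2\,\EE(\sqrt{p_j}\,\xi+r_j)_+^2,\\
\zeta_i&=(1+\zeta_i)\sum_jv_{ij}(1+\zeta_j)\,\PP[\sqrt{p_j}\,\xi+r_j\ge0],
\qquad i\in[n],
\end{aligned}
\end{equation}
has exactly one solution $(p,\zeta)\in\RR_+^n\times[0,1]^n$, and $\max_ip_i$ is
bounded in $n$. If $\mu_n$ is the average over $i\in[n]$ of the laws of
$(1+\zeta_i)(\sqrt{p_i}\,\xi+r_i)_+$, then $d_2(\mu^{u_\star},\mu_n)\to0$ in
probability.
\end{theorem}

\section{Proof of Theorem~\ref{main}}
\label{prf-amp}

Let $\|\cdot\|_q$ be the $L^q$ norm. Constants may depend on $t$ and $q$, but
not on $n$ or on indices in $[n]$. For deterministic $a\ge0$, we write $F=O(a)$
if $\|F\|_q\le C_qa$ for every $q<\infty$. We write $F=o(1)$ if $\|F\|_q\to0$
for every $q<\infty$, uniformly in the indices. By the inequalities of
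H\"older, Minkowski and Jensen, these symbols obey the usual rules for products
and sums and are preserved by conditional expectations. By interpolation, if
$F=O(1)$ and $\|F\|_2\to0$ uniformly, then $F=o(1)$.

\subsection{The auxiliary sequence}

Let $\EE_{ij}=\EE_{ji}$ denote integration with respect to the single variable
$X_{ij}=X_{ji}$, and put
\[
\Delta_{ij}=I-\EE_{ij},\qquad \EE_i=\prod_j\EE_{ij}.
\]
Thus $\EE_i$ integrates out row $i$, and $\Delta_{ii}=0$. By independence, all
these operators are commuting orthogonal projections of $L^2$. Define
\begin{equation}\label{defy}
y^0=x^0,\qquad y_i^{t+1}=\sum_jW_{ij}\,\EE_i\,h_j^t(y_j^t).
\end{equation}
The coordinate $y_i^{t+1}$ is a linear form in row $i$ whose coefficients do
not depend on that row. We shall prove that $(y^t)$ obeys the state evolution
and almost solves \eqref{amp}.

\begin{proposition}\label{gauss}
Let $t\ge0$ and let $(\varphi_j)$ be a test family on $\RR^t$. For either of
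the weights $\omega_{ij}=s_{ij}$ and $\omega_{ij}=1/n$,
\[
\sum_j\omega_{ij}\bigl(\varphi_j(\vec y_j^t)-\EE\varphi_j(\vec Z_j^t)\bigr)=o(1).
\]
\end{proposition}

\begin{proposition}\label{ons}
Let $\cE=\{\|W\|\le C_W\}$. For $t\ge1$, the residual
\[
\rho^t=Wh^t(y^t)-b^t\odot h^{t-1}(y^{t-1})-y^{t+1}
\]
satisfies $\EE\bigl[|\rho^t|_n^2\one_\cE\bigr]\to0$.
\end{proposition}

\subsection{The influence of one entry}

We start with three standard inequalities. The first is the $L^q$ form of the
Efron-Stein inequality.

\begin{lemma}
Fix $i$ and $q\ge2$. Let $F$, $a_k$, $U_j$ be functions of $X$ in $L^q$, where
the $a_k$ do not depend on row $i$. Then
\begin{align}
\|F-\EE_iF\|_q^2&\le C\sum_k\|\Delta_{ik}F\|_q^2,\label{es}\\
\Bigl\|\sum_kW_{ik}a_k\Bigr\|_q^2&\le C\sum_ks_{ik}\|a_k\|_q^2,\label{lin}\\
\Bigl\|\sum_j\Delta_{ij}U_j\Bigr\|_2^2&\le\sum_{j,k}\|\Delta_{ik}U_j\|_2^2.
\label{div}
\end{align}
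\end{lemma}

\begin{proof}
The variables $m_k=\EE_{i,k+1}\cdots\EE_{in}\Delta_{ik}F$ are martingale
differences with sum $F-\EE_iF$, and $\|m_k\|_q\le\|\Delta_{ik}F\|_q$.
Burkholder's inequality $\|\sum m_k\|_q^2\le C_q\|\sum m_k^2\|_{q/2}$
\cite{Bur73} and the triangle inequality give \eqref{es}. The case
$F=\sum_kW_{ik}a_k$ gives \eqref{lin}. Since the projections are self-adjoint
and commute,
\[
\EE[\Delta_{ij}U_j\,\Delta_{ik}U_k]=\EE[\Delta_{ik}U_j\,\Delta_{ij}U_k]
\le\tfrac12\|\Delta_{ik}U_j\|_2^2+\tfrac12\|\Delta_{ij}U_k\|_2^2.
\]
Summing over $j$ and $k$ gives \eqref{div}.
\end{proof}

If $P$ is $\EE_i$ or $\EE_{ij}$, then $(I-P)f(F)=(I-P)(f(F)-f(PF))$. For an
$L$-Lipschitz function $f$, it follows that
\begin{equation}\label{chain}
\|(I-P)f(F)\|_q\le2L\|(I-P)F\|_q.
\end{equation}

\begin{lemma}\label{infl}
For each $t\ge0$ and all $i,j,k$ with $j\notin\{i,k\}$,
\[
y_j^t=O(1),\qquad
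\Delta_{ij}y_j^t=O(\sqrt{s_{ij}}),\qquad
\Delta_{ik}y_j^t=O(\delta\sqrt{s_{ik}}),\qquad
y_j^t-\EE_iy_j^t=O(\delta).
\]
\end{lemma}

\begin{proof}
The bounds are clear for $t=0$. Assume them at time $t$. The first bound at
time $t+1$ follows from \eqref{lin}, and the second from the identity
\begin{equation}\label{edge}
\Delta_{ij}y_j^{t+1}=W_{ij}\,\EE_j\,h_i^t(y_i^t).
\end{equation}
As $X_{ik}$ is not in row $j$, we have
$\Delta_{ik}y_j^{t+1}=\sum_lW_{jl}\,\EE_j\Delta_{ik}h_l^t(y_l^t)$. Apply
\eqref{lin} and \eqref{chain}, and separate the terms $l\in\{i,k\}$:
\[
\|\Delta_{ik}y_j^{t+1}\|_q^2\le C\sum_ls_{jl}\|\Delta_{ik}y_l^t\|_q^2
\le C(s_{ji}+s_{jk})s_{ik}+C\delta^2s_{ik}\sum_ls_{jl}\le C\delta^2s_{ik}.
\]
Finally, \eqref{es} gives
$\|y_j^{t+1}-\EE_iy_j^{t+1}\|_q^2\le C(s_{ij}+\delta^2\sum_ks_{ik})\le C\delta^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{gauss}}

We use the central limit theorem in Lindeberg's form. Let $\xi_j$ be
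independent centered vectors in $\RR^d$, let $G$ be a centered Gaussian vector,
and let $\psi\in C^3(\RR^d)$ have second and third derivatives bounded by $M$.
Then
\begin{equation}\label{clt}
\Bigl|\EE\psi\Bigl(\sum_j\xi_j\Bigr)-\EE\psi(G)\Bigr|
\le C_dM\Bigl(\sum_j\EE|\xi_j|^3+\Bigl\|\sum_j\cov\xi_j-\cov G\Bigr\|\Bigr).
\end{equation}
The first term is the Taylor error made in replacing the $\xi_j$ one by one
with Gaussian vectors of the same covariance. The second comes from
interpolating linearly between the two covariance matrices, which may be
singular.

We argue by induction on $t$. For $t=0$, the $\varphi_j$ are constants and the
sum is zero. Assume the result at time $t$, take a test family on $\RR^{t+1}$,
and set
\[
D_i=\varphi_i(\vec y_i^{t+1})-\EE\varphi_i(\vec Z_i^{t+1})=O(1).
\]

We first show that $\EE_iD_i=o(1)$. Let $H_j$ be the column vector
$(h_j^\tau(y_j^\tau))_{\tau=0}^t$. Given the entries outside row $i$, the
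vector $\vec y_i^{t+1}=\sum_jW_{ij}\EE_iH_j$ is a sum of independent centered
vectors. The sum of their third absolute moments is at most
$C\sum_js_{ij}^{3/2}|\EE_iH_j|^3=O(\delta)$. The sum of their covariances is
\[
\sum_js_{ij}(\EE_iH_j)(\EE_iH_j)^\top
=\sum_js_{ij}H_jH_j^\top+O(\delta)=R_i^{t+1}+o(1).
\]
The first equality uses Lemma~\ref{infl} and \eqref{chain}. The second uses
\eqref{se} and the induction hypothesis, since each entry of $H_jH_j^\top$ is a
test family evaluated at $\vec y_j^t$.

Given $\varepsilon\in(0,1/2)$, set $\varphi_i$ to zero outside the ball of
radius $1/\varepsilon$ and mollify at scale $\varepsilon$. The resulting
functions $\psi_i$ satisfy $|\varphi_i(u)-\psi_i(u)|\le C\varepsilon(1+|u|^3)$,
and their second and third derivatives are bounded by some $M_\varepsilon$.
Applying \eqref{clt} conditionally to $\psi_i$ gives
$\limsup_n\max_i\|\EE_iD_i\|_q\le C\varepsilon$. Hence $\EE_iD_i=o(1)$.

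Now let $j\ne k$. Lemma~\ref{infl} and H\"older's inequality give
$\varphi_k(\vec y_k^{t+1})-\varphi_k(\EE_j\vec y_k^{t+1})=O(\delta)$. Applying
$I-\EE_j$, we get $D_k-\EE_jD_k=O(\delta)$. Therefore
\[
\EE D_jD_k=\EE\bigl[(\EE_jD_j)D_k\bigr]+\EE\bigl[D_j(D_k-\EE_jD_k)\bigr]=o(1),
\]
and
\[
\EE\Bigl(\sum_j\omega_{ij}D_j\Bigr)^2
\le C\max_j\omega_{ij}+C\max_{j\ne k}|\EE D_jD_k|\longrightarrow0
\]
uniformly in $i$. Since $\sum_j\omega_{ij}D_j=O(1)$, this sum is $o(1)$. \qed

\subsection{Proof of Proposition~\ref{ons}}

Fix $t\ge1$ and write $g_i=h_i^{t-1}(y_i^{t-1})$. For Lipschitz functions
$f=(f_j)$ with derivatives $\partial f_j$, put
\[
\rho_i(f)=\sum_jW_{ij}\bigl(f_j(y_j^t)-\EE_if_j(y_j^t)\bigr)
-g_i\sum_js_{ij}\,\EE\,\partial f_j(Z_j^t).
\]
Then $\rho^t=\rho(h^t)$. From now on, let $f_j$ be the mollification of $h_j^t$
at scale $\varepsilon$, and put $e_j=h_j^t-f_j$ and
$\partial e_j=\partial h_j^t-f_j'$. We have
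\[
\rho^t=\rho(f)+\rho(e),\qquad
|f_j'|\le C,\qquad|f_j''|\le C/\varepsilon,\qquad|e_j|\le C\varepsilon.
\]

\paragraph{The smooth part.}
In this paragraph $\varepsilon$ is fixed, and constants may depend on it. Fix
$i$ and set $U_j=W_{ij}(f_j(y_j^t)-\EE_if_j(y_j^t))$, so that $U_i=0$. Split
\[
\sum_jU_j=\sum_j\Delta_{ij}U_j+\sum_j\EE_{ij}U_j.
\]
By Lemma~\ref{infl} and \eqref{chain},
\[
U_j=O(\delta\sqrt{s_{ij}}),\qquad
\Delta_{ik}U_j=W_{ij}\,\Delta_{ik}f_j(y_j^t)=O(\delta\sqrt{s_{ij}s_{ik}})
\quad\text{for }k\ne j.
\]
Thus \eqref{div} shows that the first sum is negligible:
\[
\Bigl\|\sum_j\Delta_{ij}U_j\Bigr\|_2^2
\le C\delta^2\Bigl(\sum_js_{ij}+\sum_{j,k}s_{ij}s_{ik}\Bigr)\le C\delta^2.
\]

The second sum produces the Onsager term. For $j\ne i$, identity \eqref{edge}
reads $y_j^t=z+W_{ij}\EE_jg_i$ with $z=\EE_{ij}y_j^t$. None of $z$, $\EE_jg_i$
and $\EE_if_j(y_j^t)$ depends on $X_{ij}$. Taylor's formula therefore gives
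\begin{align*}
\EE_{ij}U_j=\EE_{ij}\bigl[W_{ij}f_j(z+W_{ij}\EE_jg_i)\bigr]
&=s_{ij}f_j'(z)\,\EE_jg_i+O(s_{ij}^{3/2})\\
&=s_{ij}f_j'(y_j^t)\,g_i+O(\delta s_{ij}),
\end{align*}
where we used $z=y_j^t+O(\delta)$ and $\EE_jg_i=g_i+O(\delta)$. Summing over
$j$ and applying Proposition~\ref{gauss} to the test family $(f_j')$, we obtain
\[
\sum_j\EE_{ij}U_j=g_i\sum_js_{ij}\,\EE f_j'(Z_j^t)+o(1).
\]
Hence $\max_i\|\rho_i(f)\|_2\to0$.

\paragraph{The remainder.}
Constants are now independent of $\varepsilon$. We bound the three terms of
$\rho(e)$. On $\cE$, we have $|We(y^t)|_n\le C\varepsilon$. By \eqref{lin},
$\sum_jW_{ij}\EE_ie_j(y_j^t)=O(\varepsilon)$. For the third term, let
$\theta_j=\EE\,\partial e_j(Z_j^t)$ and $\sigma_j^2=\EE(Z_j^t)^2$. The
$\theta_j$ are bounded. Gaussian integration by parts gives
$\sigma_j^2\theta_j=\EE Z_j^te_j(Z_j^t)$, so
$\sigma_j|\theta_j|\le C\varepsilon$, a bound which is trivial if $\sigma_j=0$.
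By Proposition~\ref{gauss} at time $t-1$ and \eqref{se},
$\sum_is_{ji}\EE g_i^2=\sigma_j^2+o(1)$. The Cauchy-Schwarz inequality and the
symmetry of $S$ now give
\[
\frac1n\sum_i\EE g_i^2\Bigl(\sum_js_{ij}\theta_j\Bigr)^2
\le\frac Cn\sum_j\theta_j^2\sum_is_{ji}\EE g_i^2\le C\varepsilon^2+o(1).
\]

Together, the two parts show that
$\limsup_n\EE[|\rho^t|_n^2\one_\cE]\le C\varepsilon^2$. Let
$\varepsilon\to0$. \qed

\subsection{End of the proof}

We finish with the usual Lipschitz stability argument, as in \cite{Hac24}. Let
$\ell_t=|x^t-y^t|_n$. Then $\ell_0=\ell_1=0$. Since the entries of $b^t$ are
bounded, \eqref{amp} gives
\[
\ell_{t+1}\le C(\ell_t+\ell_{t-1})+|\rho^t|_n\qquad\text{on }\cE.
\]
By Proposition~\ref{ons}, $\ell_t\one_\cE\to0$ in probability for each $t$. The
Cauchy-Schwarz inequality gives
\[
\frac1n\sum_i|\varphi_i(\vec x_i^T)-\varphi_i(\vec y_i^T)|
\le C\Bigl(\sum_{t\le T}\ell_t\Bigr)\Bigl(1+\sum_{t\le T}(\ell_t+|y^t|_n)\Bigr).
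\]
Since $\EE|y^t|_n^2\le C$, the right side multiplied by $\one_\cE$ tends to
zero in probability. Proposition~\ref{gauss} with $\omega_{ij}=1/n$ completes
the proof of Theorem~\ref{main}. \qed

\section{Proof of Theorem~\ref{thlv}}
\label{prf-lv}

As in \cite{AHMN23,Hac24}, we approximate the solution of \eqref{lcp} by AMP
iterates. Since Theorem~\ref{main} allows any dependence of the activations on
$i$, we can run the algorithm on $\Sigma$ itself. Fix $\kappa\in(0,1)$ such
that $4\max_i\sum_jv_{ij}\le\kappa$ for all large $n$, and consider only such
$n$.

\subsection{Complementary pairs and the fixed point system}

Call a pair $(u,w)$ \emph{complementary} if $u,w\in\RR_+^n$ and $\ps{u,w}=0$.
Any two such pairs satisfy
\begin{equation}\label{mono}
\ps{u-\tilde u,w-\tilde w}=-\ps{u,\tilde w}-\ps{\tilde u,w}\le0.
\end{equation}
Given $(p,\zeta)\in\RR_+^n\times[0,1]^n$, let $Z_i\sim\cN(0,p_i)$ and put
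\[
h_i(x)=(1+\zeta_i)(x+r_i)_+,\qquad
\partial h_i(x)=(1+\zeta_i)\one_{x+r_i\ge0},\qquad
b_i=\frac{\zeta_i}{1+\zeta_i}.
\]
The functions $h_i$ are $2$-Lipschitz, and \eqref{sys} becomes
\begin{equation}\label{sys2}
p=V\,\EE[h(Z)\odot h(Z)],\qquad b=V\,\EE\,\partial h(Z).
\end{equation}
Moreover, for every $x\in\RR^n$,
\begin{equation}\label{pair}
\bigl(h(x),\ h(x)-b\odot h(x)-x-r\bigr)\quad\text{is complementary,}
\end{equation}
because the second vector is the negative part of $x+r$.

\begin{lemma}\label{uniq}
The system \eqref{sys} has exactly one solution in $\RR_+^n\times[0,1]^n$. It
satisfies $\max_ip_i\le p_{\max}:=\kappa r_{\max}^2/(1-\kappa)$.
\end{lemma}

The lemma is proved in Section~\ref{prf-uniq}.

\subsection{Behavior of $\mu^{u_\star}$}

Let $(p,\zeta)$ solve \eqref{sys}. Run \eqref{amp} with $W=\Sigma$, $x^0=0$,
and $h^t=h$ for $t\ge1$. Following Bolthausen \cite{Bol14}, we start at the
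stationary variance by taking for $h_i^0$ the constant
$(\EE h_i(Z_i)^2)^{1/2}$. By \eqref{se} and \eqref{sys2},
$Z_i^t\sim\cN(0,p_i)$ and $b^t=b$ for all $t\ge1$. For $t\ge2$,
\[
\EE(Z_i^{t+1}-Z_i^t)^2=\sum_jv_{ij}\EE\bigl(h_j(Z_j^t)-h_j(Z_j^{t-1})\bigr)^2
\le\kappa\max_j\EE(Z_j^t-Z_j^{t-1})^2.
\]
Since $\PP[\|\Sigma\|<1]\to1$, Theorem~\ref{main} shows that for each $t\ge1$,
\begin{equation}\label{cauchy}
\PP\bigl[\,|x^{t+1}-x^t|_n^2\le C\kappa^t\,\bigr]\xrightarrow[n\to\infty]{}1,
\end{equation}
where $C$ does not depend on $t$.

Put $u^t=h(x^t)$. For $t\ge2$, \eqref{amp} and \eqref{pair} show that
$(u^t,(I-\Sigma)u^t-r+\chi^t)$ is complementary, where
\[
\chi^t=x^{t+1}-x^t-b\odot(u^t-u^{t-1}).
\]
When $\|\Sigma\|<1$, comparing this pair with $(u_\star,w_\star)$ in
\eqref{mono} gives
\[
(1-\|\Sigma\|)\,|u^t-u_\star|_n\le|\chi^t|_n
\le|x^{t+1}-x^t|_n+|x^t-x^{t-1}|_n.
\]
Hypothesis~\ref{hN} implies that $\limsup_n\PP[\|\Sigma\|>1-\alpha]\to0$ as
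$\alpha\downarrow0$. Using \eqref{cauchy} and
$d_2(\mu^{u^t},\mu^{u_\star})\le|u^t-u_\star|_n$, we obtain
\[
\lim_{t\to\infty}\limsup_n\PP\bigl[d_2(\mu^{u^t},\mu^{u_\star})>\varepsilon\bigr]=0
\qquad\text{for every }\varepsilon>0.
\]

It remains to see that $d_2(\mu^{u^t},\mu_n)\to0$ in probability for fixed $t$.
Theorem~\ref{main} with the test family $(\varphi\circ h_i)$ gives
$\int\varphi\,d\mu^{u^t}-\int\varphi\,d\mu_n\to0$ in probability, both for
bounded Lipschitz $\varphi$ and for $\varphi(u)=u^2$. The measures $\mu_n$ have
bounded fourth moments, so every subsequence has a further subsequence that
converges for $d_2$. Along it, $\mu^{u^t}$ converges in probability to the same
limit, since $d_2$-convergence is weak convergence together with convergence of
second moments \cite[Th.~6.9]{Vil09}. This proves Theorem~\ref{thlv}. \qed

\subsection{Proof of Lemma~\ref{uniq}}
\label{prf-uniq}

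We have $\EE(\sqrt{p_j}\,\xi+r_j)_+^2\le p_j+r_{\max}^2$. Hence any solution
satisfies $\max_ip_i\le\kappa(\max_ip_i+r_{\max}^2)$, which is the stated
bound. The same estimate shows that the right side of \eqref{sys} maps
$[0,p_{\max}]^n\times[0,1]^n$ into itself. This map is continuous because
$r_j>0$, so Brouwer's theorem provides a solution.

Consider two solutions, the second marked by tildes. For
$\gamma\in\prod_i[0,\sqrt{p_i\tilde p_i}]$, let $(Z_i,\tilde Z_i)$ be a
centered Gaussian pair with variances $p_i,\tilde p_i$ and covariance
$\gamma_i$. Put $u=h(Z)$ and $\tilde u=\tilde h(\tilde Z)$. By \eqref{sys2} and
the Cauchy-Schwarz inequality, the continuous map
$\gamma\mapsto V\EE[u\odot\tilde u]$ sends this box into itself. Choose a fixed
point $\gamma$. Then $\EE(Z_i-\tilde Z_i)^2=\sum_jv_{ij}\EE(u_j-\tilde u_j)^2$,
so that
\begin{equation}\label{ZZ}
\EE|Z-\tilde Z|^2\le\frac\kappa4\,\EE|u-\tilde u|^2.
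\end{equation}
Gaussian integration by parts, the symmetry of $V$, and \eqref{sys2} give
\[
\EE\ps{u,Z-\tilde Z}=\ps{\EE\,\partial h(Z),p-\gamma}
=\ps{\EE\,\partial h(Z),V\EE[u\odot(u-\tilde u)]}
=\EE\ps{b\odot u,u-\tilde u}.
\]
The same identity holds with the two solutions exchanged. Apply \eqref{mono} to
the pairs \eqref{pair} at $Z$ and $\tilde Z$, and then use these two identities
and \eqref{ZZ}:
\begin{align*}
\EE|u-\tilde u|^2
&\le\EE\ps{u-\tilde u,\ b\odot u-\tilde b\odot\tilde u+Z-\tilde Z}\\
&=2\,\EE\ps{u-\tilde u,Z-\tilde Z}\le\sqrt\kappa\,\EE|u-\tilde u|^2.
\end{align*}
Thus $u=\tilde u$ and $Z=\tilde Z$ almost surely, and $p=\tilde p$. Since
$\PP[Z_i+r_i>0]>0$, the equality $u_i=\tilde u_i$ also forces
$\zeta_i=\tilde\zeta_i$. \qed

\begin{thebibliography}{AHMN23}

\bibitem[AHMN23]{AHMN23}
I.~Akjouj, W.~Hachem, M.~Ma\"ida, and J.~Najim.
Equilibria of large random Lotka-Volterra systems with vanishing species: a
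mathematical approach. arXiv:2302.07820, 2023.

\bibitem[BHX23]{BHX23}
Z.~Bao, Q.~Han, and X.~Xu.
A leave-one-out approach to approximate message passing.
arXiv:2312.05911, 2023.

\bibitem[BLM15]{BLM15}
M.~Bayati, M.~Lelarge, and A.~Montanari.
Universality in polytope phase transitions and message passing algorithms.
\emph{Ann. Appl. Probab.}, 25(2):753--822, 2015.

\bibitem[BM11]{BM11}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to
compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57(2):764--785, 2011.

\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.}, 325(1):333--366, 2014.

\bibitem[Bun17]{Bun17}
G.~Bunin.
Ecological communities with Lotka-Volterra dynamics.
\emph{Phys. Rev. E}, 95:042414, 2017.

\bibitem[Bur73]{Bur73}
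D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Ann. Probab.}, 1(1):19--42, 1973.

\bibitem[Cha10]{Cha10}
S.~Chatterjee.
Spin glasses and Stein's method.
\emph{Probab. Theory Related Fields}, 148:567--600, 2010.

\bibitem[CL21]{CL21}
W.-K. Chen and W.-K. Lam.
Universality of approximate message passing algorithms.
\emph{Electron. J. Probab.}, 26:1--44, 2021.

\bibitem[CT21]{CT21}
W.-K. Chen and S.~Tang.
On convergence of the cavity and Bolthausen's TAP iterations to the local
magnetization. \emph{Comm. Math. Phys.}, 386, 2021. arXiv:2011.00495.

\bibitem[DH19]{DH19}
L.~Decreusefond and H.~Halconruy.
Malliavin and Dirichlet structures for independent random variables.
\emph{Stochastic Process. Appl.}, 129, 2019. arXiv:1707.07915.

\bibitem[DK26]{DK26}
R.~Dwivedi and T.~Kim.
Universality of approximate message passing under a fourth-moment tail
condition. arXiv:2610.28971, 2026.

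\bibitem[Gal18]{Gal18}
T.~Galla.
Dynamically evolved community size and stability of random Lotka-Volterra
ecosystems. \emph{Europhys. Lett.}, 123(4):48004, 2018.

\bibitem[GHN25]{GHN25}
M.-Y. Gueddari, W.~Hachem, and J.~Najim.
Approximate Message Passing for general non-symmetric random matrices.
arXiv:2503.20409, 2025.

\bibitem[GSS23]{GSS23}
S.~Gufler, A.~Schertzer, and M.~A. Schmidt.
AMP algorithms and Stein's method: understanding TAP equations with a new
method. arXiv:2311.11924, 2023.

\bibitem[Hac24]{Hac24}
W.~Hachem.
Approximate Message Passing for sparse matrices with application to the
equilibria of large ecological Lotka-Volterra systems.
arXiv:2302.09847, revised version of June 2024.

\bibitem[Hac26]{Hac26}
W.~Hachem.
The SK model with a sparse variance profile: free energy and AMP-based
magnetization estimation at high temperature. arXiv:2604.25535, 2026.

\bibitem[Han24]{Han24}
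Q.~Han.
Entrywise dynamics and universality of general first order methods.
arXiv:2406.19061, 2024.

\bibitem[JP24]{JP24}
C.~Jones and L.~Pesenti.
Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

\bibitem[Tak96]{Tak96}
Y.~Takeuchi.
\emph{Global dynamical properties of Lotka-Volterra systems}.
World Scientific, 1996.

\bibitem[Vil09]{Vil09}
C.~Villani.
\emph{Optimal transport: old and new}. Springer, 2009.

\bibitem[WZF22]{WZF22}
T.~Wang, X.~Zhong, and Z.~Fan.
Universality of approximate message passing algorithms and tensor networks.
arXiv:2206.13037, 2022.

\end{thebibliography}

\end{document}
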